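# Global Optimization of Deep Networks with a Constant Number of Parameters per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks used in practice fit their training data once the parameters outnumber the samples by a constant factor. Convergence guarantees for deep networks have needed a ratio that grows with the sample size. This paper proves global convergence at a constant ratio, for algorithms that control the weights in spectral norm. We consider smooth networks of any fixed depth, with width proportional to the input dimension, at standard Gaussian initialization. The inputs are random and the bounded labels are arbitrary. We show that the centered Jacobian is stable and nondegenerate on a spectral ball of constant radius, provided that gradients are measured in nuclear norm. It follows that stochastic gradient descent with singular-value clipping drives the Fenchel-Young risk to zero in polynomial time. For the fourth-power loss, normalized spectral descent interpolates with no clipping or weight decay. The parameter count is optimal up to a constant, and at this size the weights must move by a constant spectral distance. The main tool is a chaining bound without logarithmic loss, obtained by writing centered parameter derivatives of a deep network as Gaussian divergences.

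## I. Introduction

Deep networks are routinely trained to zero error, even on random labels [2], although their training objectives are non-convex. How many parameters does a first-order method need for this? Fitting $n$ real labels requires at least $n$ parameters. Oymak and Soltanolkotabi [3] observed that a constant multiple of $n$ suffices in experiments, and Montanari and Zhong [4] asked whether gradient methods can find interpolating networks of that size.

Qi, Gong and Li [1] approach optimization through probability distribution (PD) learning, in which a network fits conditional label distributions under a Fenchel-Young loss. They bound the risk by the gradient energy and the eigenvalues of a structure matrix. Their convergence argument assumes that every step lowers the full risk in proportion to the mini-batch risk. It therefore leaves open when the gradients of different samples can cancel.

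Cancellation is usually excluded by keeping the weights so close to initialization that the tangent kernel barely changes. With a constant number of parameters per sample, the weights must move by a constant fraction of their spectral norm (Proposition 4). We therefore need an estimate on a region of that size, and it cannot lose any logarithmic factor.

The contributions are as follows.

- We prove that the centered gradient of the last hidden layer stays large on a spectral ball of constant radius, simultaneously for all residual vectors (Propositions 2 and 3).
- We deduce that, in a region where every hidden layer may move by a constant, every stationary point of the constrained Fenchel-Young risk is a global minimizer (Theorem 1).
- We prove polynomial-time global convergence of three first-order algorithms with $O(n)$ parameters, for every bounded labeling (Theorem 2).
- We show that the order of the parameter count and of the displacement cannot be improved (Proposition 4).

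The results do not cover unconstrained Euclidean gradient descent or the ReLU activation. The constants depend on the depth and the number of classes, and the readout matrix and hidden biases are kept fixed.

**Organization.** Section II reviews related work and Section III collects preliminaries. Section IV formulates the problem. Sections V and VI treat the Jacobian and the optimization algorithms, Section VII gives lower bounds, and Section VIII concludes. The proofs are in the appendix.

## II. Related work

*Wide networks.* The first convergence theorems for deep networks require widths polynomial in $n$ [6], [7]. Later analyses reduce this, but still use at least one layer of $n$ or more neurons [8], [9]. For one smooth hidden layer on random data, [3] needs order $n^2$ parameters.

*Nearly minimal size.* Daniely [10] obtains approximate memorization, and [4] a well-conditioned tangent kernel, for two-layer networks within polylogarithmic factors of the minimal size. The closest work on deep networks is by Bombari, Amani and Mondelli [5]. They bound the kernel at initialization when the last two hidden layers are joined by $\omega(n\log^8 n)$ weights. For training, they duplicate neurons and inflate the output weights, which enforces lazy training [11]. Theorem 2 needs no logarithmic factor and no modified initialization. It uses different algorithms, and its assumptions on inputs and activations are more restrictive. A proportional regime was analyzed in [12] for systems of Gaussian random equations.

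*Spectral methods.* The spectral norm was proposed as the scale of feature learning in [13]. Spectral descent [14] underlies Muon [15], and its Frank-Wolfe form is studied in [16].

*Borrowed ideas.* Our proofs use the Gaussian calculus of the Malliavin-Stein method [19], the semigroup interpolation of Otto and Villani [20], and tensor estimates in the spirit of Mingo and Speicher [21]. The split into sparse and spread vectors follows [22]. The analysis of projected stochastic gradient descent (SGD) uses the Moreau envelope as in [23].

## III. Preliminaries

### A. Notation

1. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. If $M=U\Sigma V^\top$ is a compact singular value decomposition, then $\operatorname{polar}(M)=UV^\top$.
2. For a matrix $Y$ with rows $Y_i$, let $\|Y\|_4=(\sum_i|Y_i|^4)^{1/4}$.
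3. A tilde denotes centering over the input distribution: $\tilde h=h-\mathbb Eh$.
4. For a standard Gaussian vector $g$, the divergence of a vector field is $\delta V=\langle g,V\rangle-\operatorname{div}V$. It acts row by row on matrix fields. The Ornstein-Uhlenbeck semigroup is $P_t$.
5. For a tensor $T$ with at least two indices, $[\![T]\!]$ is the largest spectral norm of a matrix obtained by splitting its indices into two nonempty groups.

**Definition 1.** A smooth vector field $z$ is *regular* if $[\![\nabla^iz(g)]\!]\le C_i$ for all $g$ and all $i\ge1$, with constants independent of the dimensions. A matrix field is regular if the same holds for all $i\ge0$.

### B. Lemmas

We use the Gaussian Poincaré inequality, sub-Gaussian concentration of Lipschitz functions, and the inequalities of Bernstein and Hoeffding without comment. We also use that a subset of a $k$-dimensional unit ball contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^k$. The next three lemmas are known.

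**Lemma 1** (Gaussian concentration [17]). Let $Z$ be $a$-Lipschitz on a subset $\mathcal E$ of a standard Gaussian space. If $\Pr(\mathcal E\cap\{Z\le M\})\ge1/4$, then $\Pr(\mathcal E\cap\{Z>M+at\})\le4e^{-t^2/4}$.

**Lemma 2** (Gaussian calculus [18], [19]). For smooth functions of polynomial growth, with derivatives of polynomial growth,
$$
\mathbb E[\chi\,\delta V]=\mathbb E\langle\nabla\chi,V\rangle,\qquad
\chi\,\delta V=\delta(\chi V)+\langle\nabla\chi,V\rangle,
$$
$$
\chi-\mathbb E\chi=\delta\int_0^\infty e^{-t}P_t\nabla\chi\,dt .
$$
Let $\nu$ have density $\pi$ and relative entropy $k(\nu)$ with respect to the Gaussian measure. Let $\nu_t$ have density $P_t\pi$, and put $I_t=\mathbb E_{\nu_t}|\nabla\log P_t\pi|^2$. Then $k(\nu_t)\le k(\nu)=\int_0^\infty I_t\,dt$. Moreover, $\log\mathbb Ee^Z=\sup_\nu(\mathbb E_\nu Z-k(\nu))$.

**Lemma 3** (Noncommutative Khintchine inequality [24]). Suppose $\|\sum_iT_iT_i^\top\|\le1$ and $\|\sum_iT_i^\top T_i\|\le1$. Then, for independent uniform signs $\epsilon_i$ and any matrices $M_i$,
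$$
\mathbb E\Big\|\sum_i\epsilon_iM_i\Big\|_*\ge c\sum_i\langle M_i,T_i\rangle ,
$$
where $c>0$ is universal.

### C. Setting and basics

The network has $L\ge1$ hidden layers of width $m$ and $K$ outputs:
$$
h^0=x,\qquad z^l=W_lh^{l-1}+b_l,\qquad h^l=\sigma(z^l),\qquad f_\theta(x)=Ah^L+\beta .
$$
The trained parameters are $\theta=(W_1,\dots,W_L,\beta)$. The biases $b_l$ and the matrix $A\in\{\pm m^{-1/2}\}^{K\times m}$ are fixed. The activation is not affine, and each of its derivatives of order at least one is bounded. Examples are GELU, SiLU, softplus, tanh and the sigmoid.

The inputs are $x_i=T(g_i)\in\mathbb R^d$, where the $g_i$ are independent $\mathcal N(0,I_{d_0})$ vectors and $T$ is regular. For a constant $\Lambda$ we assume
$$
d_0\le\Lambda m,\qquad m/\Lambda\le d\le\Lambda m,\qquad \mathbb E|x|^2\le\Lambda m,\qquad \operatorname{tr}\operatorname{Cov}x\ge m/\Lambda .
$$
Regular maps include affine maps of bounded spectral norm. By Appendix B, they also include smooth generator networks of bounded depth and spectral norms.

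There are $\Theta(m^2)$ parameters. Constants $c,C>0$ depend only on $L,K,\sigma,\Lambda$ and the regularity constants of $T$. Throughout, $n\le m^2$ and $m$ exceeds a large constant.

## IV. Framework

### A. Problem formulation

Put $p=\sigma'(z^L)$. For $e\in\{\pm1\}^K$, let $J_e$ be the set of neurons whose column in $\sqrt mA$ equals $e$.

**Definition 2.** An initialization $\theta_0$, chosen independently of the sample, is *admissible* if, for all $l$ and $e$,
$$
\|W_l^0\|\le\Lambda,\quad |b_l|\le\Lambda\sqrt m,\quad
\operatorname{tr}\operatorname{Cov}h^{L-1}\ge m/\Lambda,\quad
\operatorname{tr}\operatorname{Cov}p_{J_e}\ge m/\Lambda .
$$

**Lemma 4.** Draw the weights from $\mathcal N(0,1/\text{fan-in})$, the hidden biases from $\mathcal N(0,1)$, and the signs of $A$ uniformly, all independently. With probability at least $1-Ce^{-cm}$, this initialization is admissible for a larger constant $\Lambda$.

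The proof is in Appendix A. From now on, $\theta_0$ is any fixed admissible initialization.

As in [1], the empirical risk for target distributions $q_i$ is
$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n d_\Phi(q_i,f_\theta(x_i)),\qquad
d_\Phi(q,v)=\Phi(q)+\Phi^*(v)-\langle q,v\rangle .
$$
We assume that $\nabla\Phi^*$ is 1-Lipschitz and that $q_i=\nabla\Phi^*(y_i)$ for some $y_i$ with $|y_i|\le B$. This covers the square and sparsemax losses with one-hot labels, where $B=1$. It also covers softmax cross-entropy with label smoothing. The labels may depend arbitrarily on the inputs and on $\theta_0$.

### B. Definitions of key terms

*Spectral ball.* Let $\mathcal B_\rho=\{\theta:\max_l\|W_l-W_l^0\|\le\rho\}$.

*Mixed norm.* For $r\in\mathbb R^n$, let
$$
\|r\|_\diamond=\max\{\langle r,y\rangle:\ \|y\|_\infty\le\sqrt m,\ |y|\le m\}.
$$
For $R\in\mathbb R^{n\times K}$, let $\|R\|_\diamond$ be the largest mixed norm of a column. Since $\|y\|_\infty\le\|y\|_4$ and $|y|\le n^{1/4}\|y\|_4\le\sqrt m\|y\|_4$,
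$$
|\langle R,Y\rangle|\le K\|R\|_\diamond\|Y\|_4/\sqrt m. \tag{1}
$$

*Centered gradient.* Let $F(\theta)$ and $\tilde F(\theta)$ have rows $f_\theta(x_i)$ and $\tilde f_\theta(x_i)$. Define
$$
G_R(\theta)=\nabla_{W_L}\langle R,\tilde F(\theta)\rangle .
$$

*Centered coordinates.* With $\mu_l=\mathbb Ez^l$, the network can be written as $z^l=W_l\tilde h^{l-1}+\mu_l$. In the proofs we treat $W=(W_l)$ and $\mu=(\mu_l)$ as separate parameters, and put
$$
u=(\tilde h^{L-1},\ \tilde p,\ \tilde h^L,\ \sqrt m),\qquad \Psi(g;W,\mu)=uu^\top/\sqrt m .
$$

## V. The Jacobian on a spectral ball

### A. Stability

A small change of the weights can change some activation slopes by a constant. The difference of two nearby networks therefore need not have a small Lipschitz constant in the input. The first proposition shows that it is nevertheless tightly concentrated.

**Proposition 1.** Let $\|W_l\|,\|W_l'\|\le\Lambda+1$ and $\|W_l-W_l'\|\le s$ for all $l$. Let $\mu$ be arbitrary and let $\xi$ be symmetric with $\|\xi\|\le1$. Then $Z=\langle\Psi(g;W',\mu)-\Psi(g;W,\mu),\xi\rangle$ satisfies
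$$
\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le Cs\lambda^2\qquad\text{for }|\lambda|\le c\sqrt{m/s}.
$$

The proof is in Appendix B. The factor $s$ makes a chaining series summable, which gives the following uniform bound.

**Proposition 2.** Fix $\rho\in(0,1]$. Suppose $n\le\rho m^2/20$ and $m\ge m_0(\rho)$. With probability at least $1-Ce^{-cm}$, for all $\theta\in\mathcal B_\rho$ and all $R$,
$$
\|G_R(\theta)-G_R(\theta_0)\|_*+|\langle R,\tilde F(\theta)-\tilde F(\theta_0)\rangle|\le C\sqrt\rho\,\|R\|_\diamond .
$$

The proof is in Appendix C.

### B. Absence of cancellation

**Proposition 3.** If $n\le cm^2$, then with probability at least $1-Ce^{-cm}$,
$$
\|G_R(\theta_0)\|_*\ge c\|R\|_\diamond\qquad\text{for all }R .
$$

The proof is in Appendix D. Both propositions involve the same norm of $R$, so the lower bound persists on a ball of constant radius.

## VI. Optimization

### A. Non-convex optimization mechanism

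For constants $\rho$ and $C_0$, define the convex region
$$
\mathcal D=\{\theta:\ \|W_L-W_L^0\|\le\rho,\quad \|W_l-W_l^0\|\le\rho^3\ (l<L),\quad |\beta|\le C_0\sqrt m\}.
$$

**Theorem 1.** There are constants $\rho,c_0,c_1,C_0>0$ with the following property. If $(1+B)^4n\le c_0m^2$, then with probability at least $1-Ce^{-cm}$ over the inputs:

1. For all $\theta\in\mathcal B_\rho$ and all $R$, we have $\|G_R(\theta)\|_*\ge c\|R\|_\diamond$.
2. For all $\theta\in\mathcal D$ and all $Y$ with $\|Y\|_4\le c_1\sqrt m$, some $\theta^*\in\mathcal D$ satisfies $F(\theta)+DF(\theta)[\theta^*-\theta]=Y$.
3. For all labels as in Section IV-A and all $\theta\in\mathcal D$,
$$
\mathcal G(\theta):=\max_{\theta'\in\mathcal D}\langle\nabla\mathcal L(\theta),\theta-\theta'\rangle\ \ge\ \mathcal L(\theta)+\|R\|_F/n, \tag{2}
$$
where $R_i=\nabla\Phi^*(f_\theta(x_i))-q_i$.

The proof is in Appendix E. By (2), every first-order stationary point of $\mathcal L$ on $\mathcal D$ has zero risk, including those on the boundary.

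### B. Global convergence

We consider three algorithms. Each updates every $W_l$ and $\beta$.

*Clipped SGD.* Starting anywhere in $\mathcal D$, let $\theta_{t+1}=\Pi_{\mathcal D}(\theta_t-\eta\widehat\nabla_t)$. Here $\widehat\nabla_t$ is the gradient on a uniformly sampled mini-batch of any size. The Euclidean projection $\Pi_{\mathcal D}$ clips the singular values of each $W_l-W_l^0$ and the length of $\beta$.

*Spectral descent with decay.* Starting anywhere in $\mathcal D$, let $\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_t\theta_t'$, where $\gamma_t=2/(t+2)$ and $\theta_t'$ attains the maximum in (2). For a layer of radius $\rho_l$, this is
$$
W_l\leftarrow W_l-\gamma_t(W_l-W_l^0)-\gamma_t\rho_l\operatorname{polar}(\nabla_{W_l}\mathcal L).
$$

*Unconstrained spectral descent.* This is Muon without momentum or weight decay, applied to $\mathcal L_4=\sum_i|f_\theta(x_i)-y_i|^4$. Start at $W^0$, with $\beta$ chosen so that the outputs have sample mean zero. Iterate
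$$
W_l\leftarrow W_l-\eta\operatorname{polar}(\nabla_{W_l}\mathcal L_4),\qquad
\beta\leftarrow\beta-\eta C_0\sqrt m\operatorname{polar}(\nabla_\beta\mathcal L_4).
$$

**Theorem 2.** On the event of Theorem 1 there is $H\le m^C$ such that the following hold for all labels with $|y_i|\le B$.

1. Clipped SGD with constant step $\eta\le1/(6nH^3)$ satisfies $\mathbb E\mathcal L(\theta_t)\le12H/(\eta t)$. For the square loss, $\mathbb E\mathcal L(\theta_t)$ is at most $2(1-\eta/(3nH))^t$ times the initial risk.
2. Spectral descent with decay satisfies $\mathcal L(\theta_t)\le2H^2/(t+2)$ for $t\ge1$.
3. Let $\varepsilon\in(0,1]$ and $\eta\le\varepsilon m^{-C}$. Unconstrained spectral descent reaches $\max_i|f_\theta(x_i)-y_i|\le\varepsilon$ within $\rho/\eta$ steps.

The proof is in Appendix F. For bounded labels, the width condition is $m\ge C\sqrt n$, so $O(n)$ parameters suffice. The mean squared per-sample gradient, which is the gradient energy of [1], is at most $2H\mathcal L$. It therefore vanishes without any assumption on the trajectory.

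## VII. Bounds on size and displacement

**Proposition 4.**

1. With fewer than $nK$ trainable parameters, the targets $Y\in\mathbb R^{n\times K}$ that can be fitted form a Lebesgue null set.
2. Let $K=1$, fix $\alpha\in(0,1]$, and let $\alpha m^2\le n\le m^2$. Let the labels be independent uniform signs, independent of the inputs. With probability tending to one as $m\to\infty$, no $\theta\in\mathcal B_{c\alpha}$ interpolates them.

The proof is in Appendix G.

## VIII. Conclusion

A constant number of parameters per sample suffices to train smooth deep networks on random inputs with arbitrary bounded labels. The mechanism is that sample gradients cannot cancel in nuclear norm anywhere in a spectral ball of constant radius. It remains to understand when unconstrained Euclidean SGD stays in this ball, and whether the argument extends to ReLU networks. The results concern training and make no claim about test error.

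## Appendix for Proofs

Put $\omega(g)=1+|g|/\sqrt m$ and $\mathcal E=\{\max_i|g_i|\le\sqrt{d_0}+\sqrt m\}$. This event has probability at least $1-ne^{-m/2}$, and on it $\omega(g_i)\le C$ for all $i$.

### A. Proof of Lemma 4

The bounds on $\|W_l^0\|$ and $|b_l|$ are standard, and $|J_e|\ge2^{-K-1}m$ by Hoeffding's inequality. We prove the trace bounds by induction on the layer.

Condition on the earlier layers. Suppose their output $h$ is $C$-Lipschitz in $g$, with $\mathbb E|h|^2\le Cm$ and $\operatorname{tr}\operatorname{Cov}h\ge cm$. For an independent copy $h'$, concentration gives $|h|,|h'|\le C\sqrt m$ and $|h-h'|\ge c\sqrt m$ with probability at least $1/2$.

Fix such a pair and draw a new neuron $(w,b)$. The vector $(w^\top h+b,\ w^\top h'+b)$ is Gaussian, with covariance in a fixed compact set of positive definite matrices. Let $\phi\in\{\sigma,\sigma'\}$, which is continuous and nonconstant. By compactness, the quantity
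$$
\tfrac12\,\mathbb E_{h,h'}\min\{1,(\phi(w^\top h+b)-\phi(w^\top h'+b))^2\}
$$
has mean at least $c$ over $(w,b)$. It lies in $[0,1]$ and is at most $\operatorname{Var}_h\phi(w^\top h+b)$. Hoeffding's inequality over all neurons of the layer, or over $J_e$, completes the induction. ∎

### B. Proof of Proposition 1

*Step 1: operations on regular fields.* Contract tensors $S$ and $T$ along an index $a$, and suppose that each keeps a free index. The result has norm at most $[\![S]\!][\![T]\!]$.

To see this, split the free indices into row indices $I_S\cup I_T$ and column indices $J_S\cup J_T$. After exchanging $S$ and $T$ if necessary, both $I_S$ and $J_T$ are nonempty. The resulting matrix is then
$$
(S_{I_S\mid J_S,a}\otimes\mathrm{Id})(\mathrm{Id}\otimes T_{a,I_T\mid J_T}).
$$

The tensor $\mathbf 1\{j=j'=j''\}$ has norm one. Contracting with it shows that the same bound holds for the product $S_{jI}T_{jJ}$ along a shared index, when $I$ and $J$ are nonempty. Finally, passing from $T_{jj'I}$ to $T_{jjI}$ with $I$ nonempty does not increase the norm, because it selects submatrices.

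These three facts and the chain and product rules give the following. Here $z$ is a regular vector field and $V$ is a regular matrix field.

- (a) If $\|M\|\le C$, then $Mz+\mu$ and $MV$ are regular. So is $\phi(z)$ when all derivatives of $\phi$ of order at least one are bounded.
- (b) If $z$ has bounded entries, then $\operatorname{diag}(z)V$ is regular.
- (c) The field $\chi_j=\langle\nabla z_j,V_j\rangle$ is regular. Each term in a derivative of $\chi$ is a contraction over the gradient index, followed by the identification $j=j'$.
- (d) We have $\tilde z=\delta V'$ for a regular matrix field $V'$. Indeed, Lemma 2 gives a field with $\nabla^iV'=\int_0^\infty e^{-(i+1)t}P_t\nabla^{i+1}z\,dt$.

By (a), every $z^l$ and $h^l$ is regular, and so is $u$, uniformly in $\mu$. A centered $C$-Lipschitz field has length at most $C(|g|+\sqrt{d_0})$. Hence
$$
|u|\le C\sqrt m\,\omega,\qquad |\nabla Z|\le C\omega. \tag{3}
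$$

*Step 2: parameter derivatives are divergences.* Keep $\mu$ fixed. Let a dot denote differentiation in a direction $(\Xi_l)$ with $\|\Xi_l\|\le1$. We claim that $\dot{\tilde h}{}^l$ is the divergence of a regular matrix field. This is trivial for $l=0$.

If the claim holds for $l-1$, then (a) and (d) give
$$
\dot z^l=\Xi_l\tilde h^{l-1}+W_l\dot{\tilde h}{}^{l-1}=\delta V
$$
with $V$ regular. For $\phi\in\{\sigma,\sigma'\}$, Lemma 2 gives
$$
\phi'(z^l)\odot\delta V=\delta\big(\operatorname{diag}(\phi'(z^l))V\big)+\chi,\qquad
\chi_j=\langle\nabla[\phi'(z_j^l)],V_j\rangle .
$$
The first term is centered, and its matrix field is regular by (b). The field $\chi$ is regular by (c), so $\tilde\chi$ is the divergence of a regular field by (d). This proves the claim, and the same statement for $\tilde p$.

Thus $\dot u=\delta V$ with $V$ regular. Applying Lemma 2 once more,
$$
\langle\dot\Psi,\xi\rangle=\frac2{\sqrt m}\Big(\delta(V^\top\xi u)+\sum_j\chi_j\Big),\qquad
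\chi_j=\langle\nabla(\xi u)_j,V_j\rangle .
$$
By (c) and (d), $\tilde\chi=\delta V'$ with $V'$ regular. The centered right-hand side is therefore the divergence of $2(V^\top\xi u+V'^\top\mathbf 1)/\sqrt m$. This vector has length at most $C\omega$ by (3). Integrating from $W$ to $W'$ gives
$$
Z-\mathbb EZ=\delta Y,\qquad |Y|\le Cs\,\omega. \tag{4}
$$

*Step 3: interpolation.* We use the variational formula of Lemma 2. By truncating $Z$, it suffices to consider measures $\nu$ whose density $\pi$ is smooth, bounded away from $0$ and $\infty$, and has a gradient of polynomial growth. Write $k=k(\nu)$.

The variational formula applied to $|g|^2/4$ gives $\mathbb E_{\nu_t}|g|^2\le4k+2d_0$. Hence $\mathbb E_{\nu_t}\omega^2\le\Omega^2:=C(1+k/m)$ for all $t$.

Since $\int_0^\infty I_t\,dt=k$, some $t\le s$ has $I_t\le k/s$. By (3) and Cauchy-Schwarz,
$$
|\mathbb E_\nu Z-\mathbb E_{\nu_t}Z|
=\Big|\int_0^t\mathbb E_{\nu_\tau}\langle\nabla Z,\nabla\log P_\tau\pi\rangle\,d\tau\Big|
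\le C\Omega\sqrt{sk}.
$$
By (4) and integration by parts,
$$
|\mathbb E_{\nu_t}Z-\mathbb EZ|=|\mathbb E_{\nu_t}\langle Y,\nabla\log P_t\pi\rangle|\le Cs\,\Omega\sqrt{k/s}.
$$
Therefore
$$
\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\sup_{k\ge0}\Big(C|\lambda|\sqrt s\,\big(\sqrt k+k/\sqrt m\big)-k\Big).
$$
This is at most $Cs\lambda^2$ when $|\lambda|\le c\sqrt{m/s}$. ∎

### C. Proof of Proposition 2

Order the coordinates of $r\in\mathbb R^n$ by decreasing modulus. Let $r_{>k}$ be $r$ with its first $k$ coordinates set to zero. Then
$$
\max\Big\{\sqrt m\sum_{i\le m}|r_i|,\ \ m^{3/2}\|r_{>m}\|_\infty,\ \ m|r_{>m}|,\ \ \sqrt m\,|r|\Big\}\le\|r\|_\diamond. \tag{5}
$$
For the first term, test against $\sqrt m\operatorname{sign}(r_i)$ on the first $m$ coordinates. The second term is at most the first. The third is either at most the second, or is bounded by testing against $mr_{>m}/|r_{>m}|$. For the fourth, test against $\sqrt m\,r/|r|$.

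Define $S_r(W,\mu)=\sum_ir_i\tilde\Psi(g_i;W,\mu)$. We show that, for all $\theta\in\mathcal B_\rho$ and all $r$,
$$
\|S_r(\theta)-S_r(\theta_0)\|_*\le C\sqrt\rho\,\|r\|_\diamond,\qquad
\|S_r(\theta_0)\|_*\le C\|r\|_\diamond. \tag{6}
$$

Induction over the layers gives the following elementary bounds. On $\mathcal B_\rho$, the vectors $\mu_l$, $\mathbb Eh^l$ and $\mathbb Ep$ have length at most $C\sqrt m$, and they lie within $C\rho\sqrt m$ of their initial values. Also,
$$
\|\Psi(g;W,\mu)-\Psi(g;W',\mu')\|_*\le C\omega^2\Big(\sqrt m\max_l\|W_l-W_l'\|+|\mu-\mu'|\Big). \tag{7}
$$
By (3), $\|\Psi\|_*\le C\sqrt m\,\omega^2$. On $\mathcal E$, the matrix $S_r$ is $C|r|$-Lipschitz in $(g_1,\dots,g_n)$ for the nuclear norm.

On $\mathcal E$, these bounds and the triangle inequality prove (6) for the contribution of the first $m$ coordinates of $r$. By (5), it remains to prove the bounds $C\sqrt\rho\,m$ and $Cm$ for $r$ in
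$$
\mathcal S=\{r:\ |r|\le1,\ \|r\|_\infty\le m^{-1/2}\}.
$$

*Step 1: fixed $r$ and $\mu$.* Let $r\in\mathcal S$ and $|\mu-\mu^0|\le C\rho\sqrt m$. Take nets $\mathcal N_j$ of the ball of weights with mesh $\rho2^{-j}$, where $\mathcal N_0=\{W^0\}$. Take also a $1/2$-net of the symmetric matrices with $\|\xi\|\le1$. Testing against this net recovers the nuclear norm of a symmetric matrix within a factor of two.

At level $j\ge1$, consider the pairs in $\mathcal N_j\times\mathcal N_{j-1}$ at distance at most $s_j=3\rho2^{-j}$. Together with $\xi$, they give at most $e^{Cjm^2}$ increments of $\langle S_r,\xi\rangle$.

Put $\lambda=cm/\sqrt{s_j}$. Since $|r_i|\le m^{-1/2}$, Proposition 1 applies to each $\lambda r_i$. By independence, every increment has log-moment generating function at most $Cs_j\lambda^2$ at $\pm\lambda$. The expected maximum at level $j$ is therefore at most
$$
(Cjm^2+Cs_j\lambda^2)/\lambda\le Cjm\sqrt{s_j}.
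$$
Summing over $j$ and using continuity in $W$,
$$
\mathbb E\sup_W\|S_r(W,\mu)-S_r(W^0,\mu)\|_*\le C\sqrt\rho\,m .
$$

Next, $\|\cdot\|_*\le C\sqrt m\|\cdot\|_F$ for these matrices, and the summands of $S_r$ are independent and centered. With (7), this gives
$$
\mathbb E\|S_r(W^0,\mu)-S_r(W^0,\mu^0)\|_*\le C\rho m,\qquad \mathbb E\|S_r(W^0,\mu^0)\|_*\le Cm .
$$
Markov's inequality and Lemma 1 now show that
$$
\sup_W\|S_r(W,\mu)-S_r(W^0,\mu^0)\|_*\le C\sqrt\rho\,m,\qquad \|S_r(W^0,\mu^0)\|_*\le Cm, \tag{8}
$$
on $\mathcal E$, except with probability $8e^{-\rho m^2/4}$.

*Step 2: all $\mu$.* A net of mesh $1/m$ for $\mu$ has $e^{Cm\log m}$ points. By (7), rounding $\mu$ changes $S_r$ by at most $C\sqrt n/m\le C$. So for fixed $r$, (8) holds on $\mathcal E$ for all $\mu$, except with probability $e^{Cm\log m-\rho m^2/4}$.

*Step 3: all $r$.* After taking the supremum over $\mu$, the left sides of (8) are seminorms in $r$. It suffices to bound them on a $1/2$-net of $\mathcal S$ in the norm whose unit ball is $\mathcal S$. This net has at most $5^n$ points. As $n\le\rho m^2/20$, a union bound proves (6).

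*Step 4: return to the network.* Let
$$
\Gamma_r(\theta)=m^{-1/2}\sum_ir_i\big(p(x_i)h^{L-1}(x_i)^\top-\mathbb E[p\,(h^{L-1})^\top]\big).
$$
We have $p=M_1u$ and $h^{L-1}=M_2u$, where $M_1$ and $M_2$ select a block of $u$ and use its last coordinate to add the mean. These matrices have norm at most $C$ and change by at most $C\rho$ on $\mathcal B_\rho$. Since $\Gamma_r=M_1S_rM_2^\top$, (6) also holds for $\Gamma_r$.

Writing $A_\kappa$ for a row of $A$ and $R^\kappa$ for a column of $R$,
$$
G_R=\sum_{\kappa=1}^K\operatorname{diag}(\sqrt mA_\kappa)\,\Gamma_{R^\kappa}. \tag{9}
$$
This proves the gradient bound. The output bound follows because $|A_\kappa|=1$ and $\sum_ir_i\tilde h^L(x_i)$ is part of the last column of $S_r$. ∎

### D. Proof of Proposition 3

By (9), the rows of $G_R$ in $J_e$ equal those of $\Gamma_{Re}$. Also, $R^\kappa$ is the average of $e_\kappa Re$ over $e\in\{\pm1\}^K$, so $\max_e\|Re\|_\diamond\ge\|R\|_\diamond$. It therefore suffices to fix $J=J_e$ and prove $\|(\Gamma_r)_J\|_*\ge c\|r\|_\diamond$ for all $r$. All fields below are evaluated at $\theta_0$.

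*Step 1: removing the means.* The covariances of $p_J$ and $h=h^{L-1}$ have norm at most $C$ and trace at least $cm$. Let $k'=\lfloor c'm\rfloor$ for a small constant $c'$.

Let $E_1$ be the span of the top $k'$ eigenvectors of $\operatorname{Cov}p_J$, intersected with $(\mathbb Ep_J)^\perp$. Let $E_2$ be the orthogonal complement of $\mathbb Eh$ and $\mathbb E[hp_J^\top]E_1$. Let $a$ and $a'$ be the projections of $p_J$ and $h$ onto $E_1$ and $E_2$.

These fields are centered and $C$-Lipschitz, and $\mathbb E[aa'^\top]=0$. Their second moments are at least $ck'-C$ and $cm-C(k'+1)$, so both are of order $m$. Put
$$
M(r)=m^{-1/2}\sum_ir_ia_ia_i'^\top .
$$
This matrix is obtained by projecting $(\Gamma_r)_J$ on both sides. On the event (6), taken with $\rho=1$,
$$
\|M(r)\|_*\le\|(\Gamma_r)_J\|_*\le C_2\|r\|_\diamond. \tag{10}
$$

*Step 2: one vector.* Fix $v\ne0$, and let $y$ attain $\|v\|_\diamond$ with $v_iy_i\ge0$. With probability at least $1/2$, all $|a_i|^2$ and $|a_i'|^2$ lie in $[cm,Cm]$, and
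$$
\Big\|\sum_iy_i^2a_ia_i^\top\Big\|+\Big\|\sum_iy_i^2a_i'a_i'^\top\Big\|\le C(|y|^2+m\|y\|_\infty^2)\le Cm^2 .
$$
The last estimate is Bernstein's inequality on a net of the unit sphere.

On this event, the matrices $T_i=y_ia_ia_i'^\top/(Cm^{3/2})$ satisfy the hypothesis of Lemma 3. Moreover, $\langle m^{-1/2}v_ia_ia_i'^\top,T_i\rangle\ge cv_iy_i$. The summands of $M(v)$ are independent and centered, so symmetrization gives
$$
\mathbb E\|M(v)\|_*\ge c_2\|v\|_\diamond .
$$
By Poincaré's inequality and (5), $\operatorname{Var}\|M(v)\|_*\le C|v|^2\le C\|v\|_\diamond^2/m$. Also, $\mathbb E\|M(v)\|_F^2\le Cm|v|^2$.

Define
$$
N_k(v)=\min_{\operatorname{rank}X\le k}\|M(v)-X\|_*\ \ge\ \|M(v)\|_*-\sqrt k\,\|M(v)\|_F .
$$
For a small constant $\tau\le1$, the condition
$$
\sqrt{km}\,|v|\le\tau\|v\|_\diamond \tag{11}
$$
therefore implies $N_k(v)\ge c_2\|v\|_\diamond/2$ with probability at least $1/2$.

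The function $N_k(v)$ is $C|v|$-Lipschitz on $\mathcal E$. Lemma 1 applied to $-N_k(v)$, together with (5) and (11), gives
$$
\Pr\big(\mathcal E\cap\{N_k(v)<c_2\|v\|_\diamond/4\}\big)\le4e^{-cm\max(k,1)} .
$$

*Step 3: three families of vectors.* Consider the vectors with $\|v\|_\diamond=1$ that satisfy (11) and have at most $s$ nonzero entries. They contain a $c_2/(8C_2)$-net, in the mixed norm, of size $e^{C\min(n,\,s\log m)}$.

By (10) and a union bound, with probability at least $1-Ce^{-cm}$ we have
$$
N_k(v)\ge c_3\|v\|_\diamond,\qquad c_3=c_2/8, \tag{12}
$$
simultaneously for all $v$ satisfying (11) in the following cases:

- (i) $k=0$ and $s=\lfloor\sqrt m\rfloor$;
- (ii) $c_4\sqrt m\le k\le m$ and $s=m$;
- (iii) $c_4m\le k\le m$ and $s=n$.

Here $c_4>0$ may be any fixed constant. Case (iii) requires $n/m^2$ to be small in terms of $c_4$.

*Step 4: reduction to these families.* Let $\|r\|_\diamond=1$, with coordinates ordered as in (5). For $1\le k\le m$, (5) gives $|r_k|\le1/(k\sqrt m)$ and $|r_{>k}|^2\le2/(km)$.

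Put $\vartheta=\min\{1/4,\ c_3/(4C_2)\}$, and choose an integer $Q\ge3/(\tau^2\vartheta^4)$. Let $k_0\ge1$ satisfy $k_0Q^Q\le m$. By pigeonhole, one of $k=k_0,k_0Q,\dots,k_0Q^{Q-1}$ has $\sqrt m\sum_{k<i\le Qk}|r_i|\le1/Q$. For this $k$,
$$
km|r_{>k}|^2\le1/Q+2/Q\le\tau^2\vartheta^4 .
$$
So every restriction $v$ of $r_{>k}$ with $\|v\|_\diamond\ge\vartheta^2$ satisfies (11). Note also that $M(r)-M(r_{>k})$ has rank at most $k$.

Let $s=\lfloor\sqrt m\rfloor$ and $c_4=Q^{-Q}/2$. There are three cases.

1. Suppose $\|r_{>m}\|_\diamond\ge\vartheta^2$. Take $k_0=\lfloor m/Q^Q\rfloor$ and $v=r_{>k}$. Case (iii) gives $\|M(r)\|_*\ge c_3\vartheta^2$.
2. Suppose $\|r_{>m}\|_\diamond<\vartheta^2$ and $\|r_{>s}\|_\diamond\ge\vartheta$. Take $k_0=\lfloor s/Q^Q\rfloor$ and $v=r_{>k}-r_{>m}$, so that $\|v\|_\diamond\ge\vartheta/2$. Case (ii) and (10) give $\|M(r)\|_*\ge c_3\vartheta/2-C_2\vartheta^2\ge c_3\vartheta/4$.
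3. Suppose $\|r_{>s}\|_\diamond<\vartheta$. Apply case (i) to $v=r-r_{>s}$. Then $\|M(r)\|_*\ge c_3(1-\vartheta)-C_2\vartheta\ge c_3/2$.

With (10), this proves the proposition. ∎

### E. Proof of Theorem 1

We choose the constants in the order $\rho$, $c_1$, $c_0$. Take the events of Proposition 3 and of Proposition 2 at radii $\rho$ and $\rho^3$, together with $\mathcal E$.

The function $\|\tilde F(\theta_0)\|_4$ is $C$-Lipschitz in the Gaussian sample, with mean at most $Cn^{1/4}$. For small $c_0$, we may therefore also assume
$$
\|\tilde F(\theta_0)\|_4\le c_1\sqrt m,\qquad Bn^{1/4}+1\le c_1\sqrt m. \tag{13}
$$

*Proof of Conclusion 1.* Combine Propositions 2 and 3 with $\rho$ small.

*Proof of Conclusion 2.* The set $\{F(\theta)+DF(\theta)[\theta^*-\theta]:\theta^*\in\mathcal D\}$ is compact and convex. By separation, it suffices to find, for each $R$, a point $X$ in this set with $\langle R,X\rangle\le\langle R,Y\rangle$.

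Write $U=W_L-W_L^0$. Let $\theta^*$ have the same lower layers as $\theta$, and last hidden layer $W_L^0+U^*$, where $U^*=-\rho\operatorname{polar}(G_R(\theta_0))$. Choose $\beta^*$ so that the linearized output has population mean zero. This needs $|\beta^*|\le C\sqrt m$, so $\theta^*\in\mathcal D$ when $C_0$ is large. Then
$$
\langle R,X\rangle=\langle R,\tilde F(\theta)\rangle+\langle G_R(\theta),U^*-U\rangle .
$$

Move from $\theta_0$ to $\theta$ by changing the lower layers first. By Proposition 2 at radius $\rho^3$, this changes $\langle R,\tilde F\rangle$ by at most $C\rho^{3/2}\|R\|_\diamond$. Then move the last layer along $U$. By Proposition 2 at radius $\rho$, this adds $\langle G_R(\theta_0),U\rangle$, with an error of the same order. Replacing $G_R(\theta)$ by $G_R(\theta_0)$ in the last display costs another such error.

The terms in $U$ cancel, and we obtain
$$
\langle R,X\rangle\le\langle R,\tilde F(\theta_0)\rangle-\rho\|G_R(\theta_0)\|_*+C\rho^{3/2}\|R\|_\diamond .
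$$
By Proposition 3, (1) and (13),
$$
\langle R,X-Y\rangle\le(2Kc_1-c\rho+C\rho^{3/2})\|R\|_\diamond .
$$
This is nonpositive when $\rho$, and then $c_1$, are small.

*Proof of Conclusion 3.* If $R=0$, then $\mathcal L(\theta)=0$ by convexity. Otherwise, let $Y$ have rows $y_i$, and apply Conclusion 2 to $Y-R/\|R\|_F$. This target is allowed by (13). We get
$$
n\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle=\langle R,F(\theta)-Y\rangle+\|R\|_F .
$$
The first term is at least $n\mathcal L(\theta)$, by convexity and $d_\Phi(q_i,y_i)=0$. ∎

### F. Proof of Theorem 2

On $\mathcal E$, the first two parameter derivatives of $F$ are polynomially bounded in $m$ throughout $\mathcal B_\rho$. Choose $1\le H\le m^C$ to bound, on $\mathcal D$, the Lipschitz constant of $\nabla\mathcal L$, the squared diameter, the gap $\mathcal G$, and every $\|D_\theta f_\theta(x_i)\|^2$.

Each loss is nonnegative with a 1-Lipschitz gradient, so $\|R\|_F^2\le2n\mathcal L$. Together with (2), this gives
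$$
|\nabla\mathcal L|^2\le\mathbb E|\widehat\nabla|^2\le H\|R\|_F^2/n\le\min\{2H\mathcal L,\ nH\mathcal G^2\}. \tag{14}
$$

*Proof of Conclusion 1.* Define
$$
\varphi(\theta)=\min_{\theta'\in\mathcal D}\big\{\mathcal L(\theta')+H|\theta'-\theta|^2\big\},
$$
with minimizer $\hat\theta$. Smoothness and (14) give $\mathcal L(\theta)\le2\mathcal L(\hat\theta)+H|\theta-\hat\theta|^2$. Hence $\varphi\le\mathcal L\le2\varphi$. Moving a fraction $\mathcal G/(3H^2)$ of the way to the maximizer in (2) shows that $\mathcal L-\varphi\ge\mathcal G^2/(6H^2)$.

Smoothness also gives $\langle\nabla\mathcal L(\theta),\hat\theta-\theta\rangle\le\varphi(\theta)-\mathcal L(\theta)$. Since the projection is nonexpansive, one step from $\theta$ satisfies
$$
\begin{aligned}
\mathbb E\varphi(\theta^+)&\le\mathcal L(\hat\theta)+H\,\mathbb E|\theta-\eta\widehat\nabla-\hat\theta|^2\\
&\le\varphi(\theta)-\frac{\eta\mathcal G^2}{3H}+\eta^2nH^2\mathcal G^2
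\le\varphi(\theta)-\frac{\eta\mathcal G^2}{6H}.
\end{aligned}
$$
Let $e_t=\mathbb E\varphi(\theta_t)$. Since $\mathcal G\ge\varphi$, Jensen's inequality gives $e_{t+1}\le e_t-\eta e_t^2/(6H)$. Therefore $e_t\le6H/(\eta t)$. For the square loss, (2) gives $\mathcal G^2\ge2\mathcal L/n\ge2\varphi/n$, which yields the geometric rate.

*Proof of Conclusion 2.* Smoothness and (2) give
$$
\mathcal L(\theta_{t+1})\le(1-\gamma_t)\mathcal L(\theta_t)+\gamma_t^2H^2/2 .
$$
The bound follows by induction.

*Proof of Conclusion 3.* Let $N(\theta)=\|F(\theta)-Y\|_4$. The algorithm makes the same updates for $N$ as for $\mathcal L_4=N^4$. By (13), the initial value of $N$ is at most $3c_1\sqrt m$.

Suppose $\theta\in\mathcal B_\rho$ and $N(\theta)>\varepsilon$. Let $R$ be the gradient of $\|\cdot\|_4$ at $F(\theta)-Y$. Then $\langle R,F(\theta)-Y\rangle=N(\theta)$, so (1) gives $\|R\|_\diamond\ge\sqrt m/K$.

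The matrices $\nabla_{W_L}N$ and $G_R$ differ only by a population mean term. Its nuclear norm is at most $C\sqrt m\,|\sum_iR_i|=C\sqrt m\,|\nabla_\beta N|$. For $C_0$ large, Conclusion 1 of Theorem 1 gives
$$
\sum_l\|\nabla_{W_l}N\|_*+C_0\sqrt m\,|\nabla_\beta N|\ge\|G_R(\theta)\|_*\ge c\sqrt m .
$$
The left side is the first-order decrease of $N$ per unit step size.

The Hessian of $\|\cdot\|_4$ at $X$ has norm at most $3/\|X\|_4$, and one step changes $F$ by at most $m^C\eta$. The second-order error is therefore at most $m^C\eta^2/\varepsilon$. For the stated step sizes, $N$ decreases by at least $c\eta\sqrt m/2$.

Each step moves each $W_l$ by at most $\eta$ in spectral norm, so the first $\lfloor\rho/\eta\rfloor$ steps stay in $\mathcal B_\rho$. If $N$ exceeded $\varepsilon$ throughout, it would fall by at least $c\rho\sqrt m/4$. For small $c_1$, this exceeds its initial value, a contradiction. ∎

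### G. Proof of Proposition 4

*Proof of Conclusion 1.* The image of a smooth map into a space of higher dimension has measure zero.

*Proof of Conclusion 2.* Condition on the labels $y$, and let $r=y/\sqrt n$, which lies in $\mathcal S$ for large $m$. Fix $\rho'\in(0,1]$. Steps 1 and 2 of Appendix C concern a single $r$, so they need only $n\le m^2$. With probability tending to one, they give
$$
|\langle r,\tilde F(\theta)-\tilde F(\theta_0)\rangle|\le C\sqrt{\rho'}\,m\qquad\text{for all }\theta\in\mathcal B_{\rho'} .
$$
By Chebyshev's inequality, $|\sum_ir_i|$ and $|\langle r,\tilde F(\theta_0)\rangle|$ are at most $m^{1/4}$ with probability tending to one.

Suppose that $\theta\in\mathcal B_{\rho'}$ interpolates the labels. On $\mathcal E$, we have $|\mathbb Ef_\theta|\le1+|\tilde f_\theta(x_1)|\le C\sqrt m$. Hence
$$
\sqrt\alpha\,m\le\sqrt n=\langle r,F(\theta)\rangle\le C\sqrt{\rho'}\,m+Cm^{3/4}.
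$$
This is impossible for $\rho'=c\alpha$ with $c$ small and $m$ large. ∎
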